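# The Discrepancy of Multistage Stochastic Programs with a Fixed Totally Unimodular Scenario Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multistage stochastic integer programs in which all scenarios share one totally unimodular matrix, whose rows may link any stages. Hereditary discrepancy measures how far the extensive form is from being totally unimodular. For $H$ stages, $n$ variables per stage and at most $K$ scenarios, $K\ge2$, we show that its largest value is $\min\{(nH)^{1/3},H^{1/2},(\log K)^{1/2}\}$, up to a factor $O(\log^{3/2}(2nH))$. The lower bound holds for nested interval matrices. It yields lot-sizing problems with totally unimodular scenarios, $N$ variables per scenario and additive integrality gap $\Omega(N^{1/3})$. The upper bound rests on a dimension-free inequality for nonanticipative rounding.

*Keywords:* Stochastic integer programming; Total unimodularity; Multistage optimization; Discrepancy

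## 1. Introduction

We study multistage stochastic programs (MSP) in which every scenario has the same totally unimodular (TU) constraint matrix. With integral right-hand sides, each scenario alone can be solved as a linear program. The extensive form need not be TU, because scenarios with a common history must share decisions. We determine how far from TU it can be, up to a polylogarithmic factor.

Kong et al. [9] gave conditions under which a two-stage extensive form is TU. Sun et al. [16] gave multistage conditions for constraints that link consecutive stages, including one for nested interval blocks. Their proofs work node by node to sign an arbitrary set of columns so that every row sum is at most 1 in absolute value. We ask what remains of this conclusion under the necessary condition that the common scenario matrix is TU. We allow rows that link many stages, as in Huang's [7] lot-sizing formulation with the inventory variables eliminated. The least number that can replace 1 is the *hereditary discrepancy* of the extensive form.

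For $H$ stages, $n$ variables per stage and at most $K$ scenarios, $K\ge2$, let
$$D=\min\left\{(nH)^{1/3},\ H^{1/2},\ (\log K)^{1/2}\right\}.\tag{1}$$
Section 3 shows that the largest possible hereditary discrepancy lies between $D/8$ and $O(D\log^{3/2}(2nH))$. With one variable per stage and an unrestricted tree, it is therefore $H^{1/3+o(1)}$. Section 4 turns the lower bound into an integrality gap in the consecutive-stage model of [16], and the upper bound into a rounding guarantee.

The closest earlier work concerns online vector balancing. Spencer [15] showed that an adversary who chooses $N$ unit vectors adaptively can force a signed sum of length $\sqrt N$. Guillen and Kobzar [5] related such games to curvature flow, and Jiang et al. [8] gave an $\Omega(\sqrt N)$ bound for intervals. In these games the adversary chooses the matrix as play proceeds. Bárány [3] studied the game with a finite set of available vectors, and Wengiel [17] obtained explicit forcing times for such sets. Our lower bound adapts the quadratic potential argument of these games to a matrix fixed in advance.

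Against an oblivious adversary, Kulkarni et al. [10] obtained the optimal bound, and Nikolov et al. [13] obtained guarantees relative to hereditary discrepancy. These hold with high probability for each input, whereas the constraints of an MSP must hold in all scenarios at once. Known methods [2, 10, 15] give the upper bounds for the last two terms of (1). To our knowledge, the cube-root upper bound is new. It follows from Theorem 6, which shows that when the vectors are known in advance, the error of nonanticipative rounding is controlled by the $\ell_3$-norm of their lengths.

## 2. Preliminaries

We use the tree notation of [16]. A scenario tree $\mathcal T$ has node set $\mathcal N$ and root 1. Node $k$ has stage $\rho(k)$ and, unless it is the root, parent $\alpha(k)$. The leaves, or scenarios, form the set $\mathcal N_H$ of nodes at stage $H$. Let $P(\ell)$ be the path from the root to leaf $\ell$.

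The *scenario matrix* $B=[B_1\ \cdots\ B_H]$ has $m$ rows, and each block $B_\tau$ has at most $n$ columns. Costs and right-hand sides may be random. The extensive form is
$$
\begin{aligned}
\min\quad&\sum_{k\in\mathcal N}p_kc_k^\top x_k\\
\text{s.t.}\quad&\sum_{k\in P(\ell)}B_{\rho(k)}x_k\ge h^\ell,&&\forall\ell\in\mathcal N_H,\\
&x_k\ge0\text{ and integral},&&\forall k\in\mathcal N.
\end{aligned}\tag{2}
$$
Let $\Lambda=\Lambda(B,\mathcal T)$ be its constraint matrix. Since $B$ is a submatrix of $\Lambda$, it is TU whenever $\Lambda$ is. We write $|\cdot|$ for the Euclidean norm and $\log$ for the logarithm to base 2.

**Definition 1.** The *hereditary discrepancy* of a matrix $A$ is
$$\operatorname{herdisc}(A)=\max_J\ \min_{\chi\in\{\pm1\}^J}\|A_J\chi\|_\infty,$$
where $J$ ranges over the column subsets of $A$.

**Definition 2.** Let $\delta(n,H,K)$ be the maximum of $\operatorname{herdisc}(\Lambda(B,\mathcal T))$ over all TU matrices $B$ with $H$ blocks of at most $n$ columns, and all $H$-stage trees with at most $K$ scenarios.

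**Definition 3** (Kong et al. [9])**.** A $(0,1)$ matrix is a *nested interval matrix* if the ones in each column are consecutive and the supports of the columns form a chain under inclusion.

A $(0,1)$ matrix with consecutive ones in every column, or in every row, is TU [14]. We also use the following results.

**Theorem 1** (Ghouila-Houri [4])**.** *An integral matrix $A$ is TU if and only if $\operatorname{herdisc}(A)\le1$.*

**Theorem 2** (Heller [6])**.** *A TU matrix with $N$ columns has at most $N^2+N+1$ distinct rows.*

**Theorem 3** (Matoušek et al. [12], Theorem 3.1 applied to a TU matrix)**.** *There is an absolute constant $C_0$ such that every TU matrix with $N$ columns can be written as $UV$, where the rows of $U$ have Euclidean length at most $C_0\log(2N)$ and the columns of $V$ have Euclidean length at most 1.*

**Theorem 4** (Kulkarni et al. [10], Theorem 15; see also Bansal et al. [2])**.** *Let each edge of a rooted tree with $E\ge1$ edges carry a vector in $\mathbb R^d$ of Euclidean length at most 1. Let $\mathcal C$ be a convex body of standard Gaussian measure at least $1-1/(2E)$. Then the edges can be signed so that the signed sum along every path from the root lies in $5\mathcal C$.*

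## 3. Discrepancy of Multistage Stochastic Programs with a Totally Unimodular Scenario Matrix

### 3.1. A Lower Bound for Nested Interval Matrices

Fix integers $q,n\ge1$, and let $M=2q-1$ and $R=7q^2$. For $1\le i\le M$, a column of *type* $i$ has ones in rows $1,\dots,i$ and zeros in rows $i+1,\dots,M$. A *round* consists of one column of each type, distributed over $\lceil M/n\rceil$ consecutive stages with at most $n$ columns each. Let $B$ consist of $R$ successive rounds. It is a nested interval matrix with fewer than $14q^3$ columns.

The scenario tree branches only between rounds. Round 1 is a path starting at the root. For $r<R$, each path of round $r$ is followed by two paths of round $r+1$, marked $+1$ and $-1$. The paths of round $r$ are thus labeled by the sequences $\varepsilon\in\{\pm1\}^{r-1}$, and there are $2^{R-1}$ scenarios.

Call a label *live* if all of its partial sums lie strictly between $-q$ and $q$. The empty label is live. Define a column subset $J$ of $\Lambda$ by taking, from each path with a live label $\varepsilon$, the column of type $q+\sum_s\varepsilon_s$.

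**Lemma 1.** *For every signing of $J$, there is a scenario whose signed row sums $S_1,\dots,S_M$ satisfy*
$$|S_1|=q\qquad\text{or}\qquad\sum_{j=1}^MS_j\le-2q^2.\tag{3}$$
*In particular, either $S_1=q$ or $S_j\le-q$ for some $j$.*

*Proof.* As long as $r\le R$ and $(\varepsilon_1,\dots,\varepsilon_{r-1})$ is live, let $\varepsilon_r$ be the sign given to the column of $J$ on the path with that label. Put $X_0=0$ and $X_r=\varepsilon_1+\dots+\varepsilon_r$. Choose a scenario that follows the branches $\varepsilon_1,\varepsilon_2,\dots$ for as long as they are defined.

If $|X_r|=q$ for some $r$, then this scenario meets no column of $J$ after round $r$. Every column of $B$ has a one in row 1, so $|S_1|=q$.

Otherwise the scenario meets a column of $J$ in every round $r$, of type $q+X_{r-1}$. The entries of a column sum to its type, and $X_r^2-X_{r-1}^2=2X_{r-1}\varepsilon_r+1$. Hence
$$\sum_{j=1}^MS_j=\sum_{r=1}^R(q+X_{r-1})\varepsilon_r=qX_R+\frac{X_R^2-R}{2}\le q^2+\frac{q^2-7q^2}{2}=-2q^2.$$
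The last assertion follows because $M<2q$. $\square$

**Theorem 5.** *For all $n,H\ge1$ and $K\ge2$, we have $\delta(n,H,K)\ge D/8$. This holds even if $B$ must be a nested interval matrix and every node has at most two children.*

*Proof.* If $D<4$, the matrix $B=[1]$ with a single scenario suffices. Otherwise use the construction above with $q=\lfloor D/4\rfloor\ge D/8$. By (1), its number of stages is
$$R\lceil M/n\rceil\le7q^2+\frac{14q^3}{n}\le\frac{7H}{16}+\frac{14H}{64}<H,$$
and its number of scenarios is $2^{R-1}\le K$. Append empty stages without branching to reach $H$ stages. Lemma 1 gives $\operatorname{herdisc}(\Lambda)\ge q$. $\square$

### 3.2. Nonanticipative Rounding

The example uses at most one of the $2q-1$ columns in each round. One might hope to reach $\sqrt N$ with a less wasteful matrix on $N$ columns. The next theorem is what rules this out.

**Theorem 6.** *Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and vectors $v_1,\dots,v_N\in\mathbb R^d$, and let $g$ be a standard Gaussian vector in $\mathbb R^d$. There is a deterministic rule that, for every real sequence $x_1,\dots,x_N$, chooses $z_t\in\{\lfloor x_t\rfloor,\lceil x_t\rceil\}$ as a function of $x_1,\dots,x_t$ only, so that*
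$$\Big\|\sum_{s=1}^t(z_s-x_s)v_s\Big\|\le2\Big(\sum_{s=1}^N|v_s|^3\Big)^{1/3}\,\mathbb E\|g\|,\qquad t=1,\dots,N.\tag{4}$$

We bound the worst future error by a convex function defined by backward recursion. Each step of the recursion raises the Gaussian mean of this function, but it also flattens the function. We charge the increase of the mean to the decrease of a Dirichlet energy.

Scale the norm so that $\|y\|\le|y|$ for all $y$, with equality for some $y\ne0$. Let $\mathcal F$ be the class of even convex functions $F:\mathbb R^d\to\mathbb R$ such that
$$F(y)\ge\|y\|\quad\text{and}\quad|F(y)-F(y')|\le\|y-y'\|\qquad\forall y,y'.$$
For $F\in\mathcal F$ and $v\ne0$, define
$$F^v(y)=\min_{0\le\theta\le1}\max\{F(y-\theta v),\,F(y+(1-\theta)v)\}.\tag{5}$$
This operation removes from each sublevel set the chords parallel to $v$ that are shorter than $v$. Removing short chords is also one part of Banaszczyk's transform [1].

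**Lemma 2.** *We have $F^v\in\mathcal F$ and $F\le F^v\le F+\|v\|$. Every line parallel to $v$ contains a closed segment of length $|v|$ on which $F^v$ is constant. At the endpoints of this segment, and on the rest of the line, $F^v=F$.*

*Proof.* The maximum in (5) is jointly convex in $(y,\theta)$, so $F^v$ is convex. Replacing $\theta$ by $1-\theta$ shows that it is even. Maxima and minima of translates of $F$ keep the Lipschitz condition. Convexity of $F$ gives $F^v\ge F$, and $\theta=0$ gives $F^v\le F+\|v\|$.

Let $f$ be the restriction of $F$ to a line parallel to $v$, parametrized by Euclidean length, and put $\eta=|v|$. The function $f$ has a minimizer $s^*$. The difference $f(s+\eta)-f(s)$ is nonpositive at $s^*-\eta$ and nonnegative at $s^*$. So there is an $a$ with $f(a)=f(a+\eta)=:c$. By convexity, $f\le c$ on $[a,a+\eta]$ and $f\ge c$ elsewhere.

Every segment of length $\eta$ has an endpoint outside $(a,a+\eta)$, so $F^v\ge\max\{f,c\}$ on the line. Equality at a point $s$ is attained by the segment $[a,a+\eta]$ if it contains $s$, by $[s-\eta,s]$ if $s>a+\eta$, and by $[s,s+\eta]$ if $s<a$. $\square$

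Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$, with density $\psi$. Functions in $\mathcal F$ are differentiable almost everywhere, with $|\nabla F|\le1$. Define
$$\mathcal E(F)=\int|\nabla F|^2\,d\mu\in[0,1].$$

**Lemma 3.** *Let $F\in\mathcal F$, $0<|v|\le1$ and $u=F^v-F$. Then*
$$\Big(\int u\,d\mu\Big)^2\le\frac{|v|^3}{10}\Big(\mathcal E(F)-\mathcal E(F^v)+2\int u(y)\|y\|\,d\mu(y)\Big).\tag{6}$$

*Proof.* Choose orthonormal coordinates with the first axis parallel to $v$. The function $G=F+F^v$ is convex, and the Lipschitz condition gives $y^\top\nabla G(y)\le2\|y\|$ almost everywhere. We have $|\nabla F|^2-|\nabla F^v|^2=-\nabla u^\top\nabla G$ and $\psi\nabla u=\nabla(u\psi)+u\psi y$. Therefore
$$\mathcal E(F)-\mathcal E(F^v)=\sum_{i=1}^dZ_i-\int u\,y^\top\nabla G\,d\mu,\qquad Z_i=-\int\partial_i(u\psi)\,\partial_iG\,dy.$$
Since $u\ge0$, the expression in parentheses on the right of (6) is at least $\sum_iZ_i$.

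Along a line parallel to a coordinate axis, the derivative $G'$ is bounded and nondecreasing, so $dG'$ is a finite nonnegative measure. On that line $u\psi$ is absolutely continuous, has an integrable derivative, and vanishes at infinity. Integration by parts gives
$$-\int(u\psi)'G'\,ds=\int u\psi\,dG'\ge0.\tag{7}$$
By Fubini's theorem every $Z_i$ is nonnegative. It therefore suffices to show that $(\int u\,d\mu)^2\le|v|^3Z_1/10$.

Fix $y_2,\dots,y_d$, and write $s=y_1$ and $\eta=|v|$. Let $I=[a,a+\eta]$ be the segment from Lemma 2 on this line. Let $\varphi$ be the standard normal density, with maximum $\varphi_+$ and minimum $\varphi_-$ on $I$. The function $u$ vanishes outside the interior of $I$. Since $F^v$ is constant on $I$, we have $G'=-u'$ almost everywhere on $I$. Thus
$$\zeta:=\int u\varphi\,dG'\ \ge\ \varphi_-\int u\,dG'=-\varphi_-\int u'G'\,ds=\varphi_-\int_I(u')^2\,ds.\tag{8}$$
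Another integration by parts and the Cauchy–Schwarz inequality give
$$\Big(\int_Iu\,ds\Big)^2=\Big(\int_I(s-a-\eta/2)\,u'\,ds\Big)^2\le\frac{\eta^3}{12}\int_I(u')^2\,ds.\tag{9}$$
Let $r$ be the distance from 0 to $I$. Since $\eta\le1$,
$$\frac{\varphi_+^2}{\varphi_-}\le\frac{\varphi(r)^2}{\varphi(r+1)}=\frac{e^{1-(r-1)^2/2}}{\sqrt{2\pi}}<\frac65.\tag{10}$$
Combining (8)–(10) yields $(\int u\varphi\,ds)^2\le\eta^3\zeta/10$.

Now average over a standard Gaussian $(y_2,\dots,y_d)$. The mean of $\int u\varphi\,ds$ is $\int u\,d\mu$, and by (7) the mean of $\zeta$ is $Z_1$. Jensen's inequality completes the proof. $\square$

*Proof of Theorem 6.* Zero vectors may be ignored. By scaling, assume $\sum_t|v_t|^3=1$, so that every $|v_t|\le1$. Put $w=\mathbb E\|g\|$. A supporting linear functional of the norm at a nonzero point with $\|y\|=|y|$ has Euclidean length at least 1, and its absolute value is bounded by the norm. Hence $w\ge\sqrt{2/\pi}$.

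Define $F_N=\|\cdot\|$ and $F_{t-1}=(F_t)^{v_t}$ for $t=N,\dots,1$. Let $\Gamma=F_0(0)$.

We first give a rule with error at most $\Gamma$. Let $y_t=\sum_{s\le t}(z_s-x_s)v_s$. Given $y_{t-1}$, let $\theta$ be the least minimizer in (5) for $F_{t-1}(y_{t-1})$. The interval $[x_t-\theta,x_t+1-\theta]$ has length 1 and contains $x_t$, so it contains $\lfloor x_t\rfloor$ or $\lceil x_t\rceil$. Take such a value as $z_t$. Then $y_t$ lies on the segment from $y_{t-1}-\theta v_t$ to $y_{t-1}+(1-\theta)v_t$, and convexity gives
$$\|y_t\|\le F_t(y_t)\le F_{t-1}(y_{t-1})\le\dots\le F_0(0)=\Gamma.$$

It remains to show that $\Gamma\le2w$. Put $u_t=F_{t-1}-F_t$ and
$$Q_t=\mathcal E(F_t)-\mathcal E(F_{t-1})+2\int u_t(y)\|y\|\,d\mu(y),$$
which is nonnegative by Lemma 3. The Lipschitz condition on $F_0$ gives $\sum_tu_t(y)=F_0(y)-\|y\|\le\Gamma$ for every $y$. The energies telescope, so
$$\sum_tQ_t\le1+2\Gamma w.$$
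An even convex function is minimized at the origin. By Lemma 3 and the Cauchy–Schwarz inequality,
$$\Gamma\le\int F_0\,d\mu=w+\sum_t\int u_t\,d\mu\le w+\sum_t\sqrt{\frac{|v_t|^3Q_t}{10}}\le w+\sqrt{\frac{1+2\Gamma w}{10}}.$$
Suppose that $\beta=\Gamma/w\ge2$. Since $w^{-2}\le\pi/2<\beta$, the last inequality gives $(\beta-1)^2\le3\beta/10$. But $(\beta-1)^2\ge\beta^2/4\ge\beta/2$, a contradiction. $\square$

**Remark 1.** The bound (4) is attained up to a constant factor in the Euclidean plane. In Section 3.1, assign the vector $(1,i/(2q))$ to each column of type $i$, so that $(\sum_t|v_t|^3)^{1/3}=O(q)$. Present the value $1/2$ on $J$ and 0 elsewhere. Any nonanticipative rule then signs $J$, and by (3) its error is at least $q/2$ in some scenario. In particular, the $\ell_3$-norm in (4) cannot be replaced by an $\ell_p$-norm with $p>3$, whatever the constant.

### 3.3. An Upper Bound for All Totally Unimodular Scenario Matrices

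**Theorem 7.** *There is an absolute constant $C$ such that, for all $n,H\ge1$ and $K\ge2$,*
$$D/8\le\delta(n,H,K)\le C\,D\log^{3/2}(2nH).$$

*Proof.* The lower bound is Theorem 5. For the upper bound, let $B\ne0$ be TU, and add zero columns so that it has $N=nH$ columns. Deleting repeated rows of $B$ does not change $\operatorname{herdisc}(\Lambda)$, so by Theorem 2 we may assume $m\le N^2+N+1$.

Write $B=UV$ as in Theorem 3, and put $L=C_0\log(2N)$. Project the columns $v_1,\dots,v_N$ of $V$ orthogonally onto the row space of $U$. This preserves $UV$ and does not increase their lengths. On that space, $\|y\|=\|Uy\|_\infty$ is a norm. Each coordinate of $Ug$ is a centered Gaussian with variance at most $L^2$, so
$$\mathbb E\|g\|\le L\sqrt{2\ln(2m)},\qquad\Pr(\|g\|>\lambda L)\le2me^{-\lambda^2/2}\quad\forall\lambda>0.\tag{11}$$
Let $J$ be any column subset of $\Lambda$. We give one signing of $J$ for each term of (1).

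(i) Set $x=1/2$ on $J$ and $x=0$ elsewhere. Apply the rule of Theorem 6 along each scenario, taking the columns in stage order. The rule is nonanticipative, so all scenarios through a node produce the same values $z$ at that node. The vector $2(z-x)$ is then a signing of $J$, extended by zeros. By (4) and (11), its discrepancy is at most $4N^{1/3}L\sqrt{2\ln(2m)}$.

(ii) Here we use the standard hyperbolic cosine potential [15]. By Theorem 1, the columns of $J$ at node $k$ can be signed so that the corresponding columns of $B_{\rho(k)}$ sum to a vector $a_k\in\{0,\pm1\}^m$. For $\Psi(y)=\sum_i\cosh(\lambda y_i)$ we have
$$\tfrac12\big(\Psi(y+a_k)+\Psi(y-a_k)\big)\le\cosh(\lambda)\,\Psi(y)\le e^{\lambda^2/2}\,\Psi(y).$$
Working down from the root, keep or reverse all the signs at each node, whichever gives the accumulated sum the smaller potential. The sum $y$ at any leaf satisfies $e^{\lambda\|y\|_\infty}\le2me^{\lambda^2H/2}$. With $\lambda=\sqrt{2\ln(2m)/H}$, the discrepancy is at most $\sqrt{2H\ln(2m)}$.

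(iii) Replace each node of $\mathcal T$ by a path of $n$ edges, one for each of its columns. An edge carries the corresponding vector $v_t$ if its column is in $J$, and 0 otherwise. The resulting tree has at most $NK$ edges. By (11), Theorem 4 applies to the $\|\cdot\|$-ball of radius $L\sqrt{2\ln(4mNK)}$. It gives a signing with discrepancy at most five times this radius.

Since $\ln(2m)=O(\log(2N))$, these three bounds are $O(\log^{3/2}(2N))$ times $N^{1/3}$, $H^{1/2}$ and $(\log K)^{1/2}$, respectively. $\square$

**Remark 2.** The upper bound needs a common scenario matrix. Take two stages, $n$ first-stage variables and $2^n$ scenarios, each with a different single row in $\{\pm1\}^n$. Every scenario is TU, but the hereditary discrepancy is $n$.

**Remark 3.** We do not know whether the logarithmic factor in Theorem 7 can be removed. We also make no claim that the rule in Theorem 6 can be evaluated in polynomial time.

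## 4. Applications of the Discrepancy Bounds

If $B$ is TU and each row links only two consecutive stages, signing every node separately gives $\operatorname{herdisc}(\Lambda)\le2$. Such a signing may violate a balance equation in every period, and these violations accumulate. The bounds of Section 3 describe what happens when the balance equations must hold exactly.

### 4.1. Dynamic Lot-Sizing with Product Substitution

Sun et al. [16] showed that capacitated single-item lot-sizing without setup costs has a TU extensive form. They also asked when total unimodularity can be deduced from the submatrices $A^k$, which consist of the columns of node $k$ in the rows of $k$ and its children. We consider several items that interact only in the last period.

There are $M$ grades of a product, and a higher grade can meet demand for a lower one. At node $k$, the vectors $z_k$, $I_k$ and $\kappa_k$ give the production, inventory and production capacity of each grade. At a leaf $\ell$, the total demand for grades $j,\dots,M$ is $d_{\ell j}$, and the available storage space is $s_\ell$. In the first period one may buy $y^+$ reserve units, which can meet any demand, and $y^-$ units of extra storage, each at unit cost. With $I_{\alpha(1)}=0$, the extensive form is
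$$
\begin{aligned}
\min\quad&y_1^++y_1^-\\
\text{s.t.}\quad&I_k=I_{\alpha(k)}+z_k,\qquad z_k\le\kappa_k,&&\forall k\in\mathcal N,\\
&y_k^+=y_{\alpha(k)}^+,\qquad y_k^-=y_{\alpha(k)}^-,&&\forall k\in\mathcal N\setminus\{1\},\\
&\textstyle\sum_{i\ge j}I_{\ell i}+y_\ell^+\ge d_{\ell j},&&\forall\ell\in\mathcal N_H,\ j=1,\dots,M,\\
&\textstyle\sum_iI_{\ell i}-y_\ell^-\le s_\ell,&&\forall\ell\in\mathcal N_H,\\
&z_k,I_k\in\mathbb Z_+^M,\qquad y_k^+,y_k^-\in\mathbb Z_+,&&\forall k\in\mathcal N.
\end{aligned}\tag{12}
$$
Its constraints link only consecutive stages, and only its right-hand sides are random.

**Theorem 8.** *For every integer $q\ge1$, there is a feasible instance of (12) with integral data, $7q^2$ stages, $4q$ variables per stage and a binary scenario tree, such that*

*(i) the scenario matrix and all submatrices $A^k$ are TU, and*

*(ii) the linear relaxation has value 0, while the integer program has value at least $(q-1)/2$.*

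*The additive integrality gap is thus $\Omega(N^{1/3})$, where $N=28q^3$ is the number of variables per scenario.*

*Proof.* Use the tree of Section 3.1 with $M=2q-1$ and one stage per round. If $J$ contains the column of type $i$ at node $k$, let $\kappa_k$ be the $i$th unit vector. If it contains no column at $k$, let $\kappa_k=0$. For each leaf $\ell$, put
$$b_{\ell j}=\sum_{k\in P(\ell)}\sum_{i\ge j}\kappa_{ki},\qquad d_{\ell j}=\lfloor b_{\ell j}/2\rfloor,\qquad s_\ell=\lceil b_{\ell1}/2\rceil.$$

(i) Whether a $(0,\pm1)$ matrix is TU is unaffected by negating rows or columns, deleting repeated rows, or deleting a row or column with at most one nonzero entry. In the scenario matrix, keep one row for each equation. Delete the capacity rows and then the production columns. Next, for periods $1,\dots,H-1$ in order, delete the equations of that period and then its inventory and $y$ columns. Finally delete the equations of period $H$. Each deleted row or column has a single nonzero entry when it is deleted.

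What remains are the demand and storage rows in the variables of period $H$. Negate the column of $y^-$ and order the columns as $y^-,I_1,\dots,I_M,y^+$, where the subscripts denote grades. Every row then has consecutive ones, so the scenario matrix is TU. Each $A^k$ is a submatrix of it with some rows repeated, and is also TU.

(ii) The policy $z_k=\kappa_k/2$, $y^+=y^-=0$ is feasible for the linear relaxation, whose value is therefore 0. The integer program is feasible with $z=0$ and large $y^+$.

Any feasible integer policy defines a signing $2z-\kappa$ of $J$. Its row sums in scenario $\ell$ are $S_j=2\sum_{i\ge j}I_{\ell i}-b_{\ell j}$. Take the scenario from Lemma 1. If $S_1=q$, then $\sum_iI_{\ell i}\ge s_\ell+(q-1)/2$, so $y_1^-\ge(q-1)/2$. If $S_j\le-q$, then $\sum_{i\ge j}I_{\ell i}\le d_{\ell j}-(q-1)/2$, so $y_1^+\ge(q-1)/2$. $\square$

### 4.2. Rounding Policies of the Linear Relaxation

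Consider an MSP with deterministic matrices in which each node has at most $n$ control variables $z_k$ and any number of state variables $I_k$. The states are determined by equations
$$I_k=\Phi_{\rho(k)}I_{\alpha(k)}+\Theta_{\rho(k)}z_k+r_k\tag{13}$$
with integral data and $I_{\alpha(1)}=0$. Program (2) is the case without states.

**Corollary 1.** *Suppose that the scenario matrix, including the rows (13), is TU, and that there are $H$ stages and at most $K$ scenarios, $K\ge2$. For every feasible policy of the linear relaxation, there is a nonanticipative integer policy such that*

*(i) each control is the floor or ceiling of its fractional value, and (13) holds exactly,*

*(ii) the expected cost does not increase, and*

*(iii) in every scenario, each other constraint, including each bound on a state, is violated by at most $CD\log^{3/2}(2nH)$.*

*Proof.* Write the scenario matrix as $\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}$, with the state equations and state variables first. The block $A_{11}$ is unit lower triangular. Pivoting preserves total unimodularity [14], so
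$$B=\begin{bmatrix}-A_{11}^{-1}A_{12}\\A_{22}-A_{21}A_{11}^{-1}A_{12}\end{bmatrix}$$
is TU. This matrix maps a change in the controls to the resulting changes in the states and in the other left-hand sides. Once the states are eliminated, the expected cost is an affine function of the controls.

We now follow Lovász et al. [11]. Suppose that all controls are multiples of $2^{-s}$, with $s\ge1$, and let $J$ index the odd multiples. Choose a signing $\chi$ of $J$ with discrepancy at most $\delta(n,H,K)$ in $\Lambda(B,\mathcal T)$. Add $2^{-s}\chi$ or $-2^{-s}\chi$ to the controls, whichever does not increase the cost. The controls are now multiples of $2^{-(s-1)}$, and they remain between their original floors and ceilings. Repeating this step gives integral controls, and changes every row by at most $\delta(n,H,K)\sum_{s\ge1}2^{-s}=\delta(n,H,K)$.

General controls are limits of dyadic ones in the same box of floors and ceilings. This box has finitely many integer points, so the same conclusion follows by passing to a subsequence. The states given by (13) are integral and nonanticipative, and Theorem 7 gives (iii). $\square$

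**Remark 4.** The instances of Theorem 8 have $D=\Theta(q)$. Applied to their fractional policy, any rounding that satisfies (i) keeps $y^+=y^-=0$, and so violates a demand or storage constraint by at least $(q-1)/2$. On these instances, (iii) is therefore best possible up to a factor $O(\log^{3/2}(2nH))$.
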